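# ROUTING WITH OLD INFORMATION: LEARNING AUTOMATA THAT CONVERGE FOR EVERY GAIN

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning automata that route messages using retained delay estimates, each refreshed only when its route is used, in networks where delay depends on load. The usual algorithms of this kind can fail to converge, however small their gains. In particular, for any three distinct gains there is a congestion game on parallel links, with affine delays and a unique logit equilibrium, in which the Boltzmann Q-learning process of Cominetti, Melo and Sorin almost surely does not converge. The difficulty disappears when the automata retain *differences* of rewards. We prove that the resulting algorithm converges almost surely to Wardrop equilibrium in every network and for every choice of gains, without importance weights, a probability floor or a separation of time scales.

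## 1. Introduction

Routing is one of the oldest applications of learning automata [17,23]. A source picks a route at random, learns the delay from an acknowledgment, and adjusts its route probabilities. Simha and Kurose [22] proposed that the source retain the last response of every route and move its probabilities according to the relative sizes of these responses. They also suggested retaining averages over a longer history. Their analysis concerns responses that do not depend on the routing.

In a loaded network, however, the automata create the delays that they measure, and a retained value describes traffic that may no longer exist. Routing on old information is known to be prone to oscillation [9,16,21], and convergence theorems usually require the reaction to that information, the *gain*, to be small [8,9,24]. We ask whether automata that refresh an estimate only by using its route can converge for every gain.

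The answer depends on the order of two operations, retaining rewards and comparing them.

- If rewards are retained first and compared later, no choice of gains is safe. For each gain, the averaged form of the algorithm of [22] fails in a three-route network with unit slopes (Theorem 2). For each triple of distinct gains, independent Boltzmann Q-learning fails in a game on parallel links (Theorem 3). Cominetti, Melo and Sorin [8] proved convergence in this model under a small-gain condition. As far as we know, whether that condition could be dropped had remained unsettled.
- If rewards are compared first and the comparisons are retained, every choice of gains is safe. We give such an algorithm and prove almost sure convergence to exact equilibrium in every network (Theorem 1). For the mean dynamics of a slight variant, we bound the cost of learning independently of the slopes of the delay functions. The bound improves as the gain grows (Theorem 4).

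Section 2 defines the model. Section 3 discusses earlier work, presents the algorithms and states the convergence theorem. Section 4 treats three routing problems and contains the negative results. Section 5 concerns the cost of learning, and Section 6 concludes. The proofs are in the Appendix.

## 2. S-Model Automata in a Network

A network has finitely many links and sources.

- Link $e$ has mean delay $d_e(x)$ under load $x$. The function $d_e$ is nonnegative, nondecreasing and Lipschitz.
- Source $j$ has traffic rate $m_j>0$ and $K_j$ routes, each a set of links. The source is an automaton whose actions are its routes. At step $n$ it uses route $r$ with probability $P_{jr}^{(n)}$.
- The link loads, route delays and average delays are
$$x_e=\sum_j\sum_{r\ni e}m_jP_{jr},\qquad c_r(P)=\sum_{e\in r}d_e(x_e),\qquad \bar c_j(P)=\sum_rP_{jr}c_r(P).$$
- A source that samples route $r$ at step $n$ observes a random delay $D\in[0,B]$. Its mean, given $r$ and the past, is $c_r(P^{(n)})$. Thus $1-D/B$ is an S-Model reward. The source observes nothing else.

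We call $P$ a *Wardrop equilibrium* if $c_r(P)\ge\bar c_j(P)$ for every route $r$ of every source $j$. These equilibria are the minimizers of the convex function [4]
$$\Phi(P)=\sum_e\int_0^{x_e}d_e(x)\,dx,\qquad\text{for which}\quad \frac{\partial\Phi}{\partial P_{jr}}=m_jc_r. \tag{1}$$
They all have the same link delays. We omit the index $j$ when discussing one source.

## 3. Relative Reward Strength Algorithms

### 3.1 Using Old Information

The usual way to retain information is to keep an estimate $y_r$ for each route. When $r$ is sampled,
$$y_r^{(n+1)}=(1-\theta_n)y_r^{(n)}+\theta_nD, \tag{2}$$
and the other estimates are unchanged. The weight $\theta_n=1$ retains only the last response. For small weights, with time measured by $\sum\theta_n$, the mean dynamics are
$$\dot y_r=P_r\,(c_r-y_r). \tag{3}$$
The factor $P_r$ causes the difficulty. If all delays rise together, the estimates of heavily used routes rise first, and rarely used routes appear to have improved.

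Earlier work avoids this effect in several ways. One can equalize the refresh rates, by dividing by $P_r$ [14] or by counting visits [7]. One can use importance-weighted responses with forced exploration [13], or let the estimates move infinitely faster than the probabilities [5]. The passivity results of [10] allow smoothed payoffs, but all payoffs are observed and smoothed at a common rate. The process in [8] keeps the factor $P_r$ and restricts the gains. Unequal refresh rates are known to produce cycles for $\epsilon$-greedy Q-learning in the prisoner's dilemma [3]. The externally imposed information lags of [9,16,21] form a different model, which we do not treat.

### 3.2 Update Algorithms

The first algorithm is the gradient projection rule of [22], applied to the estimates (2). Its gain $a$ is the ratio of its stepsize to the averaging weight.

Algorithm $G1$:
$$P_r^{(n+1)}=P_r^{(n)}-a\theta_n\Big(y_r^{(n)}-\frac1K\sum_sy_s^{(n)}\Big). \tag{4}$$

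Here $K$ is the number of routes, and a correction at the boundary keeps $P$ feasible. The second algorithm is Q-learning with Boltzmann exploration and gain $\beta$, as in [8].

Algorithm $Q$:
$$P_r^{(n)}=\frac{\exp(-\beta y_r^{(n)})}{\sum_s\exp(-\beta y_s^{(n)})}. \tag{5}$$

Both compare values of different ages. The algorithm that we propose compares two fresh responses and retains their difference. Source $j$ keeps a score $u_{jr}$ and a relative delay $w_{jr}$ for each route. It has its own constants $a_j>0$ and $\omega_j,\gamma_j\in(0,1]$.

Algorithm $R$:

(i) Set $P_{jr}^{(n)}=\exp(u_{jr}^{(n)})/Z_j^{(n)}$, where $Z_j^{(n)}=\sum_s\exp(u_{js}^{(n)})$.

(ii) Sample two messages independently, with routes drawn from $P_j^{(n)}$. Let $I$ be the route of the first, and let $D,D'$ be their delays.

(iii) Set
$$w_{jr}^{(n+1)}=\begin{cases}(1-\omega_j\theta_n)\,w_{jr}^{(n)}+\omega_j\theta_n(D-D'),&r=I,\\ (1-\gamma_j\omega_j\theta_n)\,w_{jr}^{(n)},&r\ne I.\end{cases}$$

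(iv) For every $r$, set $u_{jr}^{(n+1)}=u_{jr}^{(n)}-a_j\alpha_nw_{jr}^{(n)}$.

The constant $\gamma_j$ may be arbitrarily small. It lets an unfavorable comparison fade, so that it cannot suppress a route forever.

Comparison with a baseline [25] and the storage of advantages [2] are old ideas. For $\gamma_j=1$, algorithm $R$ is a policy gradient method with momentum. We are mainly interested in small $\gamma_j$, where the refresh rates are nearly as unequal as in (3).

### 3.3 Convergence

Define
$$g_{jr}=P_{jr}(c_r-\bar c_j),\qquad f_{jr}=\gamma_j+(1-\gamma_j)P_{jr},\qquad J(u)=\Phi(P(u)).$$
By (1), $\partial J/\partial u_{jr}=m_jg_{jr}$. When $\alpha_n=\theta_n$, the mean dynamics of $R$ are
$$\dot u_{jr}=-a_jw_{jr},\qquad \dot w_{jr}=\omega_j(g_{jr}-f_{jr}w_{jr}). \tag{6}$$
The sampling factor $P_{jr}$ is now exactly the factor required by the chain rule. Hence (6) describes a heavy ball [19] in the potential $J$. The gain determines its mass, and the unequal refresh rates affect only its friction. Although $J$ is not convex, the algorithm finds a global minimum of $\Phi$.

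**THEOREM 1:** Let $\alpha_n>0$ and $\theta_n\in(0,1]$ be deterministic sequences such that $\sum\alpha_n=\infty$, $\sum\alpha_n^2<\infty$ and $\alpha_n/\theta_n$ is nonincreasing. Let all sources use algorithm $R$. Then for every network, all constants $a_j,\omega_j,\gamma_j$ and all initial values, with probability one the route delays converge to their equilibrium values and the distance from $P^{(n)}$ to the set of Wardrop equilibria tends to zero.

PROOF: (see Appendix)

The choice $\alpha_n=\theta_n$ gives arbitrary fixed gains. The choice $\theta_n=\omega_j=1$ retains only the most recent comparison for each route, in the spirit of [22]. For load-independent rewards, global convergence of stochastic softmax policy gradient was proved in [15]. Theorem 1 allows retained information, interacting sources and equilibria that are not isolated.

## 4. Applications To Routing

### 4.1 Minimum Delay Routing

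Suppose that each $xd_e(x)$ is convex with a Lipschitz derivative, and that acknowledgments report bounded unbiased estimates of the *marginal* delay of a route, the quantity used in [12]. Replacing $d_e$ by $(xd_e(x))'$ turns $\Phi$ into the total delay $\sum_ex_ed_e(x_e)$. By Theorem 1, algorithm $R$ then attains the minimum total delay for every choice of gains.

Load-independent delays or failure rates, as in [22], correspond to disjoint routes with constant $d_e$. In that case the total probability of the best routes tends to one.

### 4.2 Overlapping Routes

For the two negative results we take
$$\theta_n=\theta n^{-\nu},\qquad 0<\theta\le1,\quad \tfrac12<\nu\le1. \tag{7}$$

Consider the Braess network with one source of rate 1 and routes $\{e_1,e_3\}$, $\{e_4,e_2\}$, $\{e_1,e_5,e_2\}$. Fix $\kappa>0$ and $0<p<1/5$. Links $e_1,e_2$ have delay $\kappa x$, links $e_3,e_4$ have constant delay $\kappa(1+p)/2$, and $e_5$ has delay zero. The function $\Phi$ is strictly convex, and the equilibrium is $P^*=(q,q,p)$ with $q=(1-p)/2$. Assume that the variance of $D$, given the route and the past, is bounded away from zero.

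We allow any rule that, near the equilibrium, has the form
$$P^{(n+1)}=P^{(n)}+a\theta_nV(P^{(n)},y^{(n)}). \tag{8}$$
Here $V$ is smooth, its components sum to zero, it treats routes 1 and 2 symmetrically, and it vanishes whenever the three estimates are equal. Let $h=-\partial V_3/\partial y_3$ at the equilibrium. For $G1$ we have $h=2/3$.

**THEOREM 2:** If $a\kappa h(1-5p)>2p(1-p)$, then under (2), (7) and (8), $Pr[P^{(n)}\to P^*]=0$. For $G1$, this applies to every $a>0$ with $\kappa=1$ and $p=\min(a,1)/10$. If $G1$ is kept feasible by Euclidean projection onto the probability vectors with $P_r\ge q_{min}$, where $0<q_{min}<p$, then almost surely $P^{(n)}$ has no limit.

PROOF: (see Appendix)

Moving traffic to the rare third route raises all three delays. The estimates of the other two respond first, which attracts still more traffic to the third. Fading alone does not remove this instability, as we note after the proof.

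### 4.3 Parallel Links

One might expect the effect to require overlapping routes. We therefore turn to the traffic game of [8].

Finitely many players share one set of parallel links. At each step, player $i$ independently selects a link by (5), with its own gain and estimates. It observes that link's delay, a function of the number of players who selected the link, and applies (2). A *logit equilibrium* is a set of estimates in which each $y_{ir}$ equals the expected delay of player $i$ on link $r$. Convergence is proved in [8] when, roughly, the sum of the players' gains times the largest delay increment is small.

**THEOREM 3:** Let $0<\beta_1<\beta_2<\beta_3$ and $\delta>0$ be arbitrary. There is a game on parallel links, in which every player has one of these three gains, such that:

(a) the delays are positive, affine and strictly increasing, and one more user raises a delay by at most $\delta$;

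(b) there is exactly one logit equilibrium;

(c) for all initial estimates and all weights (7), with probability one the vector of expected link loads $\big(\sum_iP_{ir}^{(n)}\big)_r$ has no limit.

PROOF: (see Appendix)

The construction uses four bundles of identical links. Players of the first type hold the delay of bundle 2 near their old estimate of bundle 1. Those of the second type hold the delay of bundle 3 near their old estimate of bundle 2. Those of the third type react to their old estimate of bundle 3, and the load that they move is passed back to bundle 1. This creates a negative feedback loop with three lags.

## 5. Cost Incurred During Learning

Fix a Wardrop equilibrium $P^*$, and let
$$\Gamma(P)=\sum_{j,r}m_j(P_{jr}-P_{jr}^*)\,c_r(P).$$
This is the delay paid in excess of what the equilibrium routing would pay at the current route delays. By convexity, $\Gamma(P)\ge\Phi(P)-\Phi(P^*)\ge0$.

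To bound this cost, we add to (6) a small term favoring rarely used routes. It comes from the logarithmic barrier used in [1]. With common constants $a,\gamma$ and with $\omega_j=1$, the mean dynamics become
$$\dot u_{jr}=-aw_{jr},\qquad \dot w_{jr}=g_{jr}+\tau(K_jP_{jr}-1)-f_{jr}w_{jr}. \tag{9}$$

**THEOREM 4:** Suppose that $\sum m_j=1$, that route delays lie in $[0,1]$, and that $u=w=0$ initially. Put $m=\min m_j$ and $K=\max K_j$. For all $a,\tau>0$ and $T\ge2$, the solution of (9) satisfies
$$\frac1T\int_0^T\Gamma\,dt\ \le\ \tau K+\frac1\tau\left(\frac4{\gamma mT}+\frac2{\sqrt{a\gamma mT}}\right).$$

PROOF: (see Appendix)

The bound contains neither the slopes of the delay functions nor the number of links, and it decreases with the gain. Unlike Theorems 1–3, it concerns the mean dynamics only.

## 6. Conclusions

Estimates that are refreshed only by use can prevent convergence, even on parallel links with a unique equilibrium. Retaining relative rewards turns the same sampling bias into a gradient, and convergence then holds in every network and for every gain.

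Several questions remain. The game in Theorem 3 has many links and three types of players, and we do not know whether identical players can fail in the same way. It would also be useful to extend Theorem 4 to constant stepsizes and changing traffic, and Theorem 1 to delayed acknowledgments.

## 7. Appendix

The energy function and the shifted sequence below adapt standard devices for the heavy ball method [11,19]. Conservation of the sum of the scores was used for softmax policy gradient in [1], and we need a modified conserved quantity. We use the following notation.

1. $E_n$ is expectation given the past before the samples of step $n$.
2. $C$ and $C_0$ are positive constants independent of $n$, which may change from line to line.
3. $\rho_n=\alpha_n/\theta_n$. Thus $\rho_n\le\rho_1$ and $\rho_n\theta_n=\alpha_n$.
4. $g^{(n)}=g(u^{(n)})$ and $f^{(n)}=f(u^{(n)})$. The functions $J,g,f$ are bounded and Lipschitz in $u$, with $J\ge0$ and $\gamma_j\le f_{jr}\le1$.
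5. $v_{jr}^{(n)}=u_{jr}^{(n)}-\dfrac{a_j\rho_nw_{jr}^{(n)}}{\omega_jf_{jr}^{(n)}}$.

Step (iii) of algorithm $R$ keeps $w^{(n)}$ bounded. Since $E_n[1_{\{I=r\}}(D-D')]=g_{jr}^{(n)}$, it can be written as
$$w_{jr}^{(n+1)}=w_{jr}^{(n)}+\omega_j\theta_n\big(g_{jr}^{(n)}-f_{jr}^{(n)}w_{jr}^{(n)}+\xi_{jr}^{(n)}\big), \tag{10}$$
where $\xi^{(n)}$ is bounded and $E_n\xi^{(n)}=0$. Lemmas 1–3 assume the conditions of Theorem 1.

**LEMMA 1:** $\sum_n\alpha_n\rho_nE|w^{(n)}|^2<\infty$.

PROOF: Let
$$H_n=J(u^{(n)})+\frac{\rho_n}2\sum_j\frac{m_ja_j}{\omega_j}|w_j^{(n)}|^2\ \ge0.$$
Since $\nabla J$ is Lipschitz, the first term increases in one step by at most
$$-\alpha_n\sum_{j,r}m_ja_jg_{jr}^{(n)}w_{jr}^{(n)}+C\alpha_n^2.$$
By (10) and $\rho_{n+1}\le\rho_n$, the conditional mean increase of the second is at most
$$\alpha_n\sum_{j,r}m_ja_j\Big(g_{jr}^{(n)}w_{jr}^{(n)}-f_{jr}^{(n)}(w_{jr}^{(n)})^2\Big)+C\alpha_n\theta_n.$$
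The cross terms cancel. Multiplying by $\rho_n$, and using $\rho_{n+1}\le\rho_n$ again, gives
$$E_n[\rho_{n+1}H_{n+1}]\le\rho_nH_n-C_0\alpha_n\rho_n|w^{(n)}|^2+C\alpha_n^2.$$
Take expectations and sum. □

**LEMMA 2:** We have
$$v_{jr}^{(n+1)}=v_{jr}^{(n)}-a_j\alpha_n\frac{g_{jr}^{(n)}+\xi_{jr}^{(n)}}{f_{jr}^{(n)}}+e_{jr}^{(n)},\qquad \sum_nE|e^{(n)}|<\infty. \tag{11}$$

PROOF: Substituting step (iv) and (10) into the definition of $v$ gives the recursion, with
$$e_{jr}^{(n)}=\frac{a_j}{\omega_j}\,w_{jr}^{(n+1)}\left(\frac{\rho_n}{f_{jr}^{(n)}}-\frac{\rho_{n+1}}{f_{jr}^{(n+1)}}\right).$$
Now $|f^{(n+1)}-f^{(n)}|\le C\alpha_n|w^{(n)}|$ and $|w^{(n+1)}|\le|w^{(n)}|+C\theta_n$. Therefore
$$|e^{(n)}|\le C\big(\rho_n-\rho_{n+1}+\alpha_n\rho_n|w^{(n)}|^2+\alpha_n^2\big).$$
Apply Lemma 1. □

**LEMMA 3:** Almost surely, $\sum\alpha_n|g^{(n)}|^2<\infty$, and all the sequences $c_r(P^{(n)})$ and $\bar c_j(P^{(n)})$ converge.

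PROOF: Since $J$ and $\nabla J$ are Lipschitz, (11) gives
$$E_nJ(v^{(n+1)})\le J(v^{(n)})-\alpha_n\sum_{j,r}m_ja_j\frac{g_{jr}(v^{(n)})\,g_{jr}^{(n)}}{f_{jr}^{(n)}}+C\alpha_n^2+CE_n|e^{(n)}|.$$
We have $|g(v^{(n)})-g^{(n)}|\le C\rho_n|w^{(n)}|$. By the inequality $2xy\ge y^2-(x-y)^2$, the sum over $j,r$ is at least $C_0|g^{(n)}|^2-C\rho_n^2|w^{(n)}|^2$. Lemmas 1 and 2 now give $\sum\alpha_nE|g^{(n)}|^2<\infty$.

Also $|g^{(n+1)}-g^{(n)}|\le C\alpha_n$. Each step with $|g^{(n)}|\ge2\epsilon$ thus begins a run on which $|g|\ge\epsilon$ and the stepsizes sum to at least $\epsilon/C$. The tails of $\sum\alpha_n|g^{(n)}|^2$ tend to zero, so this happens only finitely often. Hence $g^{(n)}\to0$.

At every limit point $P$, therefore, $c_r(P)=\bar c_j(P)$ whenever $P_{jr}>0$. Let $P,P'$ be two points with this property and the same support, with loads $x,x'$. Then
$$\sum_e\big(d_e(x_e)-d_e(x_e')\big)(x_e-x_e')=\sum_{j,r}m_j\big(c_r(P)-c_r(P')\big)(P_{jr}-P_{jr}')=0.$$
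Each term on the left is nonnegative, so $d_e(x_e)=d_e(x_e')$ for all $e$. Thus the support determines the vector $(c,\bar c)$.

The bounded sequence $(c,\bar c)(P^{(n)})$ consequently has finitely many limit points. Its increments tend to zero, so it converges. □

PROOF (of Theorem 1): Fix a source and drop its index. We argue along a sample path, and constants may now depend on the path. Martingales with increments $O(\alpha_n)$ converge almost surely, and $u^{(n)}-v^{(n)}$ is bounded. Hence (11) gives, for every route $s$,
$$u_s^{(n)}=-a\sum_{k<n}\alpha_k\,g_s^{(k)}/f_s^{(k)}+O(1). \tag{12}$$

*A conserved quantity.* Define
$$\Psi(u)=\gamma\sum_su_s+(1-\gamma)\ln\sum_se^{u_s},$$
so that $\nabla\Psi=f$. By (11),
$$\Psi(v^{(n+1)})-\Psi(v^{(n)})=-a\alpha_n\sum_s\frac{f_s(v^{(n)})}{f_s^{(n)}}\big(g_s^{(n)}+\xi_s^{(n)}\big)+O(\alpha_n^2+|e^{(n)}|).$$
The terms in $\xi$ form a convergent martingale. Each ratio equals $1+O(\rho_n|w^{(n)}|)$, and $\sum_sg_s^{(n)}=0$. The terms in $g$ therefore contribute $O(\alpha_n\rho_n|w^{(n)}||g^{(n)}|)$, which is summable by Lemmas 1 and 3. Hence $\Psi(v^{(n)})$ converges and $\Psi(u^{(n)})$ is bounded.

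*No better route is abandoned.* Suppose that $c_r-\bar c\to-2\epsilon<0$ for some route $r$. Put $T_n=\sum_{k<n}\alpha_kP_r^{(k)}$. By (12), $u_r^{(n)}\ge a\epsilon T_n-C$. Since $1/Z=P_re^{-u_r}$ and the increments of $T_n$ are bounded,
$$\sum_n\frac{\alpha_n}{Z^{(n)}}\le C\sum_n(T_{n+1}-T_n)e^{-a\epsilon T_n}<\infty. \tag{13}$$

Now consider any route $s$ and any maximal run of steps on which $u_s<0$. At the start of the run, $u_s\ge-C$, because the increments of $u$ are bounded. During the run, $|g_s|\le BP_s\le B/Z$. By (12) and (13), $u_s$ is bounded below uniformly over all runs.

Thus every score is bounded below. Since $\Psi(u^{(n)})$ is bounded and $\gamma>0$, every score is also bounded above. Then $Z^{(n)}$ is bounded, and (13) contradicts $\sum\alpha_n=\infty$.

It follows that $\lim(c_r-\bar c_j)\ge0$ for all $j,r$. Every limit point of $P^{(n)}$ is therefore a Wardrop equilibrium, and the theorem follows by compactness. □

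For the negative results we need a known theorem on unstable points and an elementary fact about averages.

**LEMMA 4** ([6, Theorem 1], see also [20]; for noise in all directions, [18, Theorem 1])**:** Let $F$ be smooth in a neighborhood $U$ of a zero $z^*$, and let $\theta_n$ satisfy (7). Suppose that for large $n$, whenever $z_n\in U$,
$$z_{n+1}=z_n+\theta_n(F(z_n)+\xi_n),$$
with $\xi_n$ uniformly bounded and $E_n\xi_n=0$. Suppose also that the Jacobian of $F$ at $z^*$ has a left eigenvector $\ell$ whose eigenvalue has positive real part, and that $E_n|\ell\xi_n|^2\ge C_0$ whenever $z_n\in U$. Then $Pr[z_n\to z^*]=0$.

**LEMMA 5:** Let $z_{n+1}=(1-t_n)z_n+t_nh_n+\epsilon_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\sum\epsilon_n$ converges. Then $\limsup|z_n|\le\limsup|h_n|$.

PROOF: Let $S_n=\sum_{k\ge n}\epsilon_k$, which tends to zero. The sequence $z_n'=z_n+S_n$ satisfies $z_{n+1}'=(1-t_n)z_n'+t_n(h_n+S_n)$. It is a weighted average in which the weight of each fixed initial segment tends to zero. □

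PROOF (of Theorem 2): If $P^{(n)}$ converges to a vector $P$ with positive entries, then Lemma 5, with $t_n=\theta_nP_r^{(n)}$, gives $y^{(n)}\to c(P)$. For the first claim it therefore suffices to apply Lemma 4 to $z=(P,y)$ at $z^*=(P^*,c(P^*))$.

By symmetry, the Jacobian preserves perturbations of the form $(-\pi/2,-\pi/2,\pi)$ in $P$ and $(\eta_1,\eta_1,\eta_3)$ in $y$. Such a perturbation changes the route delays by $\kappa\pi(\frac12,\frac12,1)$. Since $V$ vanishes at equal estimates, $\partial V/\partial P=0$ and $\sum_s\partial V/\partial y_s=0$ at $z^*$. The linearized equations are thus
$$\dot\pi=-ah(\eta_3-\eta_1),\qquad \dot\eta_1=q(\kappa\pi/2-\eta_1),\qquad \dot\eta_3=p(\kappa\pi-\eta_3).$$
Their characteristic polynomial is
$$\lambda^3+(p+q)\lambda^2+\Big(pq-\frac{a\kappa h(1-5p)}4\Big)\lambda+\frac{a\kappa hpq}2.$$
The coefficient of $\lambda$ is negative by hypothesis. A real monic polynomial with all roots in the closed left half-plane has nonnegative coefficients. Hence some eigenvalue has positive real part.

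Let $\ell=(\ell_P,\ell_y)$ be a corresponding left eigenvector of the full Jacobian. If $\ell_y=0$, then $\partial V/\partial P=0$ forces $\ell_P=0$. So $\ell_y\ne0$. Conditioning on the sampled route and using the variance assumption gives
$$E_n|\ell\xi_n|^2\ge C_0\sum_rP_r^{(n)}|\ell_{y,r}|^2.$$
This is bounded away from zero near $z^*$, and Lemma 4 applies.

For $G1$ with the stated $\kappa$ and $p$, we have $a\kappa h(1-5p)\ge a/3>a/5\ge2p(1-p)$.

Finally, suppose that the projected algorithm converges to some $P$. Then $y^{(n)}\to c(P)$. Since $P^*$ is feasible and projection is nonexpansive,
$$|P^{(n+1)}-P^*|^2\le|P^{(n)}-P^*|^2-2a\theta_n\,y^{(n)}\cdot(P^{(n)}-P^*)+C\theta_n^2.$$
Summing shows that $c(P)\cdot(P-P^*)\le0$. Strict convexity then gives $P=P^*$, an event of probability zero. □

If the estimates also fade toward their average at a fixed rate, the matrix $\mathrm{diag}(q,p)$ acting on $(\eta_1,\eta_3)$ is replaced by another fixed matrix $\Lambda$. The coefficient of $\lambda$ becomes $\det\Lambda-a\kappa h(1-5p)/4$, which is still negative for large gains.

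PROOF (of Theorem 3): We first construct an unstable rest point of (3) and (5) for three sources in the model of Section 2. We then split the sources into players.

*Step 1: the network.* Put $t_0=0$ and $t_1=1$. Choose integers $t_2,t_3$ with
$$t_b\,(1-\beta_{b-1}/\beta_b)>2t_{b-1},\qquad b=2,3. \tag{14}$$
For a large integer $k$, bundle $b\in\{1,2,3,4\}$ consists of $N_b=k^{t_3-t_{b-1}}$ identical links. Choose target delays $c_b^*$ with
$$c_b^*-c_{b+1}^*=t_b\ln k/\beta_b,\qquad b=1,2,3.$$

Source $j$ has gain $\beta_j$. When its estimates equal the target delays, let $\Pi_{jb}$ be its probability of choosing bundle $b$. By (5),
$$\Pi_{j,b+1}/\Pi_{jb}=k^{\,t_{b-1}+t_b(\beta_j/\beta_b-1)}.$$
The exponent is positive for $b<j$ and equals $t_{j-1}$ for $b=j$. By (14), it is less than $-t_j$ for $b>j$. Consequently, as $k\to\infty$:

- $\Pi_{jb}=o(\Pi_{jj})$ for $b\notin\{j,j+1\}$;
- $\Pi_{11}$ and $\Pi_{12}$ tend to $1/2$;
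- for $j=2,3$, both $\Pi_{j,j+1}$ and $k^{t_{j-1}}\Pi_{jj}$ tend to 1.

For an $\epsilon>0$ to be fixed below, put
$$(W_1,W_2,W_3)=(1/\epsilon,1/\epsilon,1),\qquad(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=(20,1/\epsilon,1/\epsilon,\epsilon).$$
Choose rational traffic rates $m_j$, depending on $k$, with $m_j\beta_j\Pi_{jj}\Pi_{j,j+1}\to W_j$. Give each link of bundle $b$ the delay
$$d(x)=c_b^*+\kappa_b\Big(N_bx-\sum_jm_j\Pi_{jb}\Big).$$
Adding a common constant to the $c_b^*$ makes all delays positive for $x\ge0$, and changes no probability. By construction, the target delays form a rest point.

*Step 2: instability.* Perturb the estimates of source $j$ on bundle $b$ by $\eta_{jb}$. To first order, the delay of bundle $b$ changes by
$$\zeta_b=-\kappa_b\sum_j\sum_{b'\ne b}m_j\beta_j\Pi_{jb}\Pi_{jb'}(\eta_{jb}-\eta_{jb'}), \tag{15}$$
and $\dot\eta_{jb}=(\Pi_{jb}/N_b)(\zeta_b-\eta_{jb})$.

Seek a solution proportional to $\exp(k^{-t_3}zt)$ with $\mathrm{Re}\,z>0$. Then
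$$\eta_{jb}=\frac{\lambda_{jb}}{z+\lambda_{jb}}\,\zeta_b,\qquad\text{where }\lambda_{jb}=k^{t_{b-1}}\Pi_{jb}.$$
Substitution in (15) gives four linear equations for $\zeta$. Any nonzero solution yields an eigenvalue with positive real part.

The fractions have modulus at most one. By Step 1, the weight of every pair $\{b,b'\}\ne\{j,j+1\}$ in (15) tends to zero. Moreover, $\lambda_{11}\to1/2$, both $\lambda_{22}$ and $\lambda_{33}$ tend to 1, and $\lambda_{j,j+1}\to\infty$. The coefficients of the four equations therefore converge locally uniformly in $\mathrm{Re}\,z>0$.

Let $\phi_j$ denote the load that source $j$ moves from bundle $j+1$ to bundle $j$. The limiting equations are equivalent to
$$\epsilon\phi_1=\zeta_2-\frac{\zeta_1}{1+2z},\qquad \epsilon\phi_2=\zeta_3-\frac{\zeta_2}{1+z},\qquad \phi_3=\zeta_4-\frac{\zeta_3}{1+z},$$
$$\zeta_1=20\phi_1,\qquad \epsilon\zeta_2=\phi_2-\phi_1,\qquad \epsilon\zeta_3=\phi_3-\phi_2,\qquad \zeta_4=-\epsilon\phi_3.$$
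At $\epsilon=0$, these seven equations have a nonzero solution exactly when
$$0=(1+2z)(1+z)^2+20=(z+3)(2z^2-z+7).$$
The roots $(1\pm i\sqrt{55})/4$ have positive real part.

By Hurwitz's theorem on zeros of analytic functions, we can fix $\epsilon>0$ so that the determinant of the seven equations has an isolated zero in $\mathrm{Re}\,z>0$. The determinant of the four limiting equations has the same zeros. A second application of Hurwitz's theorem gives a zero for all large $k$. Fix such a $k$.

*Step 3: finitely many players.* Let $\sigma_r>0$ be the slope of link $r$, and let $\sigma=\max\sigma_r$. Take a large integer $L$ for which all $Lm_j$ are integers, with $L>\sigma\max(\beta_3,1/\delta)$. Replace source $j$ by $Lm_j$ players of gain $\beta_j$. Give link $r$ the delay $d_r(l/L)$ when it has $l$ users. This proves (a).

Since $d_r$ is affine, the mean dynamics are
$$\dot y_{ir}=P_{ir}\Big(d_r\Big(x_r+\frac{1-P_{ir}}L\Big)-y_{ir}\Big),\qquad x_r=\frac1L\sum_iP_{ir}. \tag{16}$$
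The subspace on which players of the same type have the same estimates is invariant. On it, (16) depends smoothly on $1/L$, and at $1/L=0$ it is the three-source system.

The Jacobian of that system at its rest point is nonsingular. Indeed, in a null vector every source's perturbation equals the vector $\zeta$ of link delay changes, and
$$\mathrm{diag}(\sigma_r)^{-1}\zeta=-\sum_jm_j\beta_j\big(\mathrm{diag}(P_j)-P_jP_j^T\big)\zeta.$$
The matrices in the sum are positive semidefinite, so $\zeta=0$. By the implicit function theorem and continuity of eigenvalues, for large $L$ the system (16) has a rest point $y^*$ with an eigenvalue of positive real part.

*Step 4: uniqueness.* The logit equilibria are the rest points of (16). Take two of them, with probabilities $P,P'$, and put $\Delta=P-P'$. Write $\beta(i)$ for the gain of player $i$. Using $\Delta_{ir}\ln(P_{ir}/P_{ir}')\ge\Delta_{ir}^2$, equation (5) and $\sum_r\Delta_{ir}=0$, we obtain
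$$\sum_{i,r}\frac{\Delta_{ir}^2}{\beta(i)}\le-\sum_{i,r}\Delta_{ir}(y_{ir}-y_{ir}')=\sum_r\frac{\sigma_r}L\Big(\sum_i\Delta_{ir}^2-\Big(\sum_i\Delta_{ir}\Big)^2\Big)\le\frac\sigma L\sum_{i,r}\Delta_{ir}^2.$$
Since $L>\sigma\beta_3$, we have $\Delta=0$, and hence $y=y'$. This proves (b).

*Step 5: the noise.* Let $X_{ir}$ indicate that player $i$ chooses link $r$. At $y^*$ the noise is
$$\xi_{ir}=\frac{\sigma_r}LX_{ir}\sum_{i'\ne i}(X_{i'r}-P_{i'r}).$$
Suppose that a real linear combination $\sum\ell_{ir}\xi_{ir}$ has variance zero. Every profile of choices has positive probability, so the combination is a constant function of the profile.

Take distinct links $r,r',r''$. Form the mixed second difference of this function as player $i$ switches from $r$ to $r'$ and player $i'$ switches from $r$ to $r''$. It equals $\sigma_r(\ell_{ir}+\ell_{i'r})/L$. Thus $\ell_{ir}+\ell_{i'r}=0$ for all $r$ and all $i\ne i'$. There are at least three players, so $\ell=0$.

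The noise covariance is therefore positive definite at $y^*$, and by continuity it is uniformly so nearby. Lemma 4 gives $Pr[y^{(n)}\to y^*]=0$.

*Step 6: the loads.* Suppose that $x^{(n)}\to x$ along a sample path on which $\sum\theta_n\xi_n$ converges. For each player, the map
$$y_i\mapsto\Big(d_r\big(x_r+(1-P_{ir}(y_i))/L\big)\Big)_r$$
has Lipschitz constant at most $\sigma\beta_3/(2L)\le1/2$ in the maximum norm. Let $\hat y_i$ be its fixed point.

The estimates are bounded, so the probabilities are bounded away from zero. Lemma 5 gives
$$\limsup|y_i^{(n)}-\hat y_i|_\infty\le\tfrac12\limsup|y_i^{(n)}-\hat y_i|_\infty.$$
Hence $y^{(n)}\to\hat y$. The loads at $\hat y$ then equal $x$, so $\hat y$ is a rest point of (16), and $\hat y=y^*$. By Step 5 this has probability zero, which proves (c). □

PROOF (of Theorem 4): Write $\|w\|=\max_{j,r}|w_{jr}|$, and let
$$H=J(u)-\tau\sum_{j,r}m_j\ln(K_jP_{jr})+\frac a2\sum_jm_j|w_j|^2.$$
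All three terms are nonnegative, the second by the inequality of arithmetic and geometric means. Also $H(0)=J(0)\le\sum_jm_j\bar c_j\le1$. Along (9),
$$\dot H=-a\sum_{j,r}m_jf_{jr}w_{jr}^2.$$
Therefore
$$\|w\|^2\le\frac2{am},\qquad \int_0^\infty\|w\|^2dt\le\frac1{a\gamma m}. \tag{17}$$

Put $\mu_{jr}=m_jP_{jr}^*/P_{jr}$, $M=\sum\mu_{jr}$ and $X_{jr}=\mu_{jr}/(M+1/\tau)$. Then $\sum X_{jr}\le1$ and $\sum\mu_{jr}g_{jr}=-\Gamma$. Since $\Gamma-\tau K\le1$,
$$X\cdot\dot w\le-\tau\,\frac{\Gamma-\tau K+\tau M}{1+\tau M}+\|w\|\le-\tau(\Gamma-\tau K)+\|w\|.$$
Next, $|\frac d{dt}\ln P_{jr}|\le2a\|w\|$, so $|\dot X_{jr}|\le4a\|w\|X_{jr}$. It follows that
$$\frac d{dt}(X\cdot w)\le-\tau(\Gamma-\tau K)+\|w\|+4a\|w\|^2.$$
Integrating, and using (17) and the Cauchy–Schwarz inequality, gives
$$\tau\int_0^T(\Gamma-\tau K)\,dt\le\sqrt{\frac2{am}}+\sqrt{\frac T{a\gamma m}}+\frac4{\gamma m}.$$
For $T\ge2$ the first term on the right is at most the second. Dividing by $\tau T$ gives the theorem. □
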